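# Misspecified state-space models without transition densities: posterior concentration and the Hyvärinen score

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models are often specified through a simulator and fitted to data that they do not describe exactly. The consistency theorem for the Hyvärinen score in this setting assumes that the posterior concentrates and that the transition density is bounded above and below. We develop a theory that needs neither assumption. Its main condition is that two nearby latent states can be coupled so that their distance contracts, except with a probability proportional to that distance. We add conditions of continuity, accessibility, confinement and integrability, and take the parameter space to be compact. For stationary ergodic data, the filter then forgets its initial law exponentially fast, uniformly in the parameter, and the posterior concentrates on the Kullback–Leibler minimizers. The latent chain need not have a density, a minorization or an invariant law. If the minimizers share one predictive distribution, the rescaled Hyvärinen score converges under smoothness and envelope conditions. For rapidly mixing data, under moment and smoothness conditions, a Bernstein–von Mises theorem holds at a unique nondegenerate minimizer. The theory covers Lévy-driven stochastic volatility models with exponential jumps and known intercept. A counterexample shows that contraction on average is not enough, even for a uniformly ergodic chain.

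## 1 Introduction

### 1.1 Comparing misspecified state-space models

Following Dawid and Musio (2015), Shao, Jacob, Ding and Tarokh (2019) compare Bayesian models by summing the Hyvärinen scores of their one-step predictions. Their algorithm only requires simulating the latent process and evaluating the measurement density and its derivatives. Their Theorem 2 identifies the limit of the criterion, even when all candidate models are wrong, but it asks for much more. The transition kernel must have a density bounded away from zero and infinity. Posterior concentration is a hypothesis, and the authors point to the lack of general results on it for misspecified state-space models. Neither their stochastic volatility models nor their population models satisfy the density bounds.

Misspecification is the difficulty. For data drawn from the model, van Handel (2009) and Tong and van Handel (2014) prove filter stability very generally, and Douc, Olsson and Roueff (2020) prove posterior consistency. These arguments use that the filter is a true conditional distribution. Data from another source can push the filter onto latent paths that the model considers exponentially unlikely.

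The closest work is that of Douc and Moulines (2012), who build on Douc, Fort, Moulines and Priouret (2009); see also Gerber and Whiteley (2017). They prove forgetting and consistency of maximum likelihood for ergodic data. They require local Doeblin sets, on which a multi-step kernel is bounded above and below by multiples of one measure. This excludes volatility driven by a compound Poisson process, because every multi-step kernel has an atom that moves with the starting point. Other results concern finite state spaces (Mevel and Finesso, 2004), Gibbs measures on shifts of finite type (McGoff, Mukherjee and Nobel, 2022), or linear Gaussian signals with log-concave likelihoods (Whiteley, 2021). The concentration theorem of Shalizi (2009) takes the convergence of the log-likelihood as an input.

We replace density bounds by a coupling condition, which holds both for contractive simulators with arbitrary noise and for kernels that are Lipschitz in total variation. Under this condition and four others, Theorem 1 gives uniform exponential forgetting and posterior concentration on compact parameter spaces. With further regularity, Theorem 2 gives the asymptotic shape of the posterior and Theorem 3 gives the limit of the score. Our conditions involve continuity in the state, so they do not contain those of Douc and Moulines.

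The proof borrows three ideas. The regularity inequality is of the type introduced by Doeblin and Fortet (1937), and our coupling condition resembles the gradient estimate of Hairer and Mattingly (2006). The use of two copies of the chain comes from Kleptsyna and Veretennikov (2008) and Douc et al. (2009). The selection of regular times is in the spirit of Pliss (1972) and Karlsson and Margulis (1999). We combine them as follows. An antisymmetric function of two copies that grows at nearly the maximal rate must be regular at most times. Regularity forces cancellation, so such growth is impossible. Unlike the random Perron–Frobenius theorem of Bogenschütz and Gundlach (1995), this argument needs no regularity of the *logarithm* of the measurement density, which is singular at zero volatility.

Section 2 treats the posterior, Section 3 the score, and Section 4 the two families of models used by Shao et al. Section 5 discusses limitations. All proofs are in the supplement that follows it.

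### 1.2 Terminology and notation

The data $(Y_t)_{t\in\mathbb Z}$ are stationary and ergodic under $\mathbb P_\star$, and "a.s." refers to $\mathbb P_\star$. The state space $(\mathbb X,d)$ is a separable metric space. The parameter space $\mathbb T$ is a compact metric space, carrying a prior probability with full support. A model consists of the law $\mu_\theta$ of $X_1$, a Markov kernel $Q_\theta$ and a measurement density $g_\theta(y|x)$. The posterior given $Y_{1:t}$ is $\Pi_t$.

We write $\|f\|$ for the supremum norm and $\|f\|_{BL}=\|f\|+\operatorname{Lip}f$. For measures, $\|\cdot\|_{BL}$ is the dual norm. Limits of probability measures are taken on the completion of $\mathbb X$, to which Lipschitz functions extend. A function *vanishes at infinity* if, for each $\varepsilon>0$, it is below $\varepsilon$ outside some compact set. Put

$$L_t^\theta f(x)=g_\theta(Y_t|x)\,Q_\theta f(x),\qquad L^\theta_{s,t}=L^\theta_{s+1}\cdots L^\theta_t,\qquad \eta^{\theta,\mu}_{s,t}=\frac{\mu L^\theta_{s,t}}{\mu L^\theta_{s,t}1}.$$

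The likelihood is $p_\theta(Y_{1:T})=\mu_\theta L^\theta_{0,T}1$. The prediction filter $\eta^{\theta,\mu}_{s,t}$ is the model's law of $X_{t+1}$ given $Y_{s+1:t}$ when $X_{s+1}\sim\mu$. We omit $\theta$ when no confusion can arise.

## 2 Posterior concentration for misspecified state-space models

### 2.1 Forgetting and concentration

**Theorem 1.** *Assume the following conditions.*

(a) *There are $\rho\in(0,1)$ and $C_0<\infty$ such that, for all $\theta,x,x'$, some coupling $(X,X')$ of $Q_\theta(x,\cdot)$ and $Q_\theta(x',\cdot)$ satisfies*
$$P\{d(X,X')>\rho\, d(x,x')\}\le C_0\,d(x,x').$$

(b) *The map $(\theta,x)\mapsto Q_\theta(x,\cdot)$ is weakly continuous, and $(\theta,x)\mapsto g_\theta(Y_1|x)$ is a.s. positive and continuous.*

(c) *For each $\theta$, compact $K$ and nonempty open $O$, we have $Q_\theta^n(\cdot,O)>0$ on $K$ for all large $n$.*

(d) *For some $r\ge1$, the function $\sup_\theta L^\theta_{0,r}1$ vanishes at infinity with positive probability.*

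(e) *For some open set $D$ with compact closure, $\inf_\theta\mu_\theta(D)>0$ and $\mathbb E_\star\Gamma_1<\infty$, where*
$$\Gamma_t=1+\log^+\sup_\theta\|g_\theta(Y_t|\cdot)\|_{BL}+\log^-\inf_{\theta}\inf_{x\in\bar D}g_\theta(Y_t|x)Q_\theta(x,D).$$

*Then there is $c>0$ such that the following statements hold a.s.*

(i) *For all large $t$, simultaneously for all $\theta$ and all probability measures $\mu,\mu'$,*
$$\|\eta^{\theta,\mu}_{0,t}-\eta^{\theta,\mu'}_{0,t}\|_{BL}\le \frac{e^{-ct}}{\mu(D)\mu'(D)}.$$
*The limit $\bar\eta^\theta_t=\lim_{s\to-\infty}\eta^{\theta,\mu_\theta}_{s,t}$ exists uniformly in $\theta$, and $\sup_\theta\|\eta^{\theta,\mu_\theta}_{0,t}-\bar\eta^\theta_t\|_{BL}\le e^{-ct}$ for all large $t$.*

(ii) *Let $\bar p_{\theta,t}(y)=\bar\eta^\theta_{t-1}(g_\theta(y|\cdot))$. The function $\ell(\theta)=\mathbb E_\star\log\bar p_{\theta,1}(Y_1)$ is finite and continuous, and*
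$$\sup_\theta\left|T^{-1}\log p_\theta(Y_{1:T})-\ell(\theta)\right|\to0.$$

(iii) *For each neighborhood $U$ of $\mathbb T^\star=\arg\max\ell$, the mass $\Pi_T(U^c)$ tends to zero exponentially fast.*

Condition (a) holds with $C_0=0$ if $X_{t+1}=F_\theta(X_t,\xi_{t+1})$, with $F_\theta(\cdot,\xi)$ a $\rho$-contraction and $\xi_t$ i.i.d. of any law. By maximal coupling, it also holds if $x\mapsto Q_\theta(x,\cdot)$ is Lipschitz in total variation, uniformly in $\theta$. Condition (c) only concerns open sets. Condition (d) is automatic if $\mathbb X$ is compact or if $\sup_\theta g_\theta(Y_1|\cdot)$ vanishes at infinity.

The weak norm in (i) cannot be replaced by total variation. The chain $X_{t+1}=(X_t+\xi_{t+1})/2$ on $[0,1]$, with fair Bernoulli noise, satisfies (a) and (c). Its filters started from two points at irrational distance remain mutually singular.

When the data have a conditional density with finite entropy, $-\ell$ is the Kullback–Leibler rate up to a constant. We call the model *well-specified* if some $\bar p_{\theta^\circ,1}$ is the conditional density of $Y_1$ given $Y_{-\infty:0}$. Then $\ell(\theta^\circ)-\ell(\theta)=\mathbb E_\star\mathrm{KL}(\bar p_{\theta^\circ,1},\bar p_{\theta,1})$, so every $\theta\in\mathbb T^\star$ yields the true predictive distribution.

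### 2.2 Asymptotic normality

**Theorem 2.** *Assume (a) to (e), with $\mathbb T\subset\mathbb R^{d_\theta}$ and $\mathbb T^\star=\{\theta^\star\}$. Let $\mathbb B\subset\mathbb T$ be a closed ball centered at $\theta^\star$, and assume also the following.*

(f) *The strong mixing coefficients of $(Y_t)$ decay faster than every power, and $\Gamma_1$ has moments of all orders.*

(g) *The map $\theta\mapsto\log p_\theta(Y_{1:n})$ belongs to $C^4(\mathbb B)$, and the fourth moment of its $C^4(\mathbb B)$ norm is bounded by a polynomial in $n$.*

*Then $\ell\in C^2(\mathbb B)$. Suppose that $J=-\nabla^2\ell(\theta^\star)$ is positive definite and that the prior has a density which is continuous and positive at $\theta^\star$. If $\hat\theta_T$ maximizes the likelihood on $\mathbb B$, then*
$$\left\|\Pi_T-\mathcal N\big(\hat\theta_T,(TJ)^{-1}\big)\right\|_{TV}\to0\quad\text{a.s.},\qquad \sqrt T(\hat\theta_T-\theta^\star)\xrightarrow{\ \mathcal D\ }\mathcal N(0,J^{-1}\Sigma J^{-1}),$$
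*where $\Sigma$ is the long-run covariance of $\nabla_\theta\log\bar p_{\theta^\star,t}(Y_t)$.*

The limits have the form familiar from Kleijn and van der Vaart (2012). The polynomial in (g) may have any degree, so crude bounds suffice and no stability of filter derivatives is assumed.

### 2.3 Contraction on average is not enough

**Proposition 1.** *There are i.i.d. data and a model on a compact state space satisfying (b) to (e), with the following properties. The kernel satisfies $Q(x,\cdot)\ge\frac34\nu$ for a fixed probability $\nu$, and it admits couplings with $E\,d(X,X')\le\frac12d(x,x')$. Yet $\Pi_T(\{\theta_1\})\to1$ for a parameter $\theta_1$, while another parameter $\theta_0$ has $p_{\theta_0}(Y_{1:T})\ge(5/4)^Tp_{\theta_1}(Y_{1:T})$ for every $T$.*

## 3 Consistency of the H-score

Let the observations be real. The score of Hyvärinen (2005) is $\mathcal H(y,p)=2p''(y)/p(y)-(p'(y)/p(y))^2$. The H-score of a model is $\mathcal H_T=\sum_{t\le T}\mathcal H(Y_t,p_t)$, where $p_t=\int p_{\theta,t}\,\Pi_{t-1}(d\theta)$ and $p_{\theta,t}(y)=p_\theta(y|Y_{1:t-1})$.

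**Theorem 3.** *Assume (a) to (e) and the following conditions.*

(h) *There is an open set $\mathbb Y_0$, containing $Y_1$ a.s., on which $\partial_y^jg_\theta(y|x)$ exists and is jointly continuous for $j=0,1,2$. The norms $\|\partial_y^jg_\theta(y|\cdot)\|_{BL}$ are bounded over $\theta$ and over $y$ in compact subsets of $\mathbb Y_0$.*

(k) *There is a stationary integrable sequence $\Psi_t$ of functions of the data such that a.s., for all large $t$,*
$$\sup_\theta\left\{(p'_{\theta,t}/p_{\theta,t})^2+|p''_{\theta,t}/p_{\theta,t}|\right\}(Y_t)\le\Psi_t.$$

(l) *The densities $\bar p_{\theta,t}$, $\theta\in\mathbb T^\star$, are a.s. equal to one density $\bar p_t$.*

*Then $\mathcal H_T/T\to\mathbb E_\star\mathcal H(Y_1,\bar p_1)$ a.s., and the limit is finite. For two such models, both possibly misspecified,*
$$\frac{\mathcal H_T(M_2)-\mathcal H_T(M_1)}{T}\longrightarrow\mathbb E_\star\mathcal H(Y_1,\bar p_1^{M_2})-\mathbb E_\star\mathcal H(Y_1,\bar p_1^{M_1})\quad\text{a.s.}$$

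If the true conditional density has an integrable score, this limit is the difference $D_{\mathcal H}(p_\star,M_2)-D_{\mathcal H}(p_\star,M_1)$ of Shao et al.

By Jensen's inequality, (k) holds when $\sup_{\theta,x}\{(\partial_yg/g)^2+|\partial_y^2g/g|\}(Y_1)$ is integrable. Section 4.1 verifies (k) in a case where this supremum is infinite. Condition (l) holds if the maximizer of $\ell$ is unique. It also holds in every well-specified model, identifiable or not. Without a condition of this kind, the posterior can oscillate between distinct best fits (Berk, 1966).

## 4 Illustrations

### 4.1 Lévy-driven stochastic volatility models

Consider the model of Barndorff-Nielsen and Shephard (2001) with $k$ independent factors. Factor $Z_i$ starts from $\mathrm{Gamma}(\alpha_i,\chi_i)$ and decays at rate $\lambda_i$. It jumps at Poisson rate $\lambda_i\alpha_i$ by $\mathrm{Exp}(\chi_i)$ amounts. Given the factors,
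$$Y_t\sim\mathcal N(\beta V_t,V_t),\qquad V_t=\sum_{i=1}^k\int_{t-1}^tZ_i(u)\,du.$$
The cases $k=1,2$ give the models of Shao et al., with the intercept known and subtracted from the data. Let $\theta=((\lambda_i,\alpha_i,\chi_i)_{i\le k},\beta)$ range over a compact set $\mathbb T\subset(0,\infty)^{3k}\times\mathbb R$.

**Theorem 4.** *Let the data be stationary and ergodic, and let $Y_1$ have a bounded density.*

(i) *If $\mathbb E_\star Y_1^2<\infty$, then (a) to (e) hold.*

(ii) *If $\mathbb E_\star Y_1^4<\infty$ and $Y_{1:5}$ has a bounded density, then (h) and (k) also hold.*

(iii) *If $Y_1$ has moments of all orders, then so does $\Gamma_1$, and (g) holds on every closed ball in $\mathbb T$.*

Data drawn from the one-factor model satisfy the assumptions of (ii) when $\alpha_1>5/2$, because the density of $Y_{1:5}$ is bounded by a multiple of $E[Z_1(0)^{-5/2}]$. The simulation of Shao et al. has $\alpha_1=4$.

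### 4.2 Diffusion models for population dynamics

In the kangaroo models of Shao et al., the log-population solves $dX=(r_0-be^{X})\,dt+\sigma\,dW$. Two conditionally independent negative binomial counts are observed, with mean $e^X$ and variance $e^X+\tau e^{2X}$.

**Proposition 2.** *Take unit spacing between observations, a fixed Normal law for $X_1$, and a compact parameter set with $b\ge0$ and $\sigma,\tau>0$. If the counts are stationary, ergodic, integrable and not identically zero, then (a) to (e) hold.*

This includes the two models with $b=0$, whose latent processes have no invariant probability.

## 5 Discussion

Under (a) to (e), posterior concentration follows from properties of the simulator and of the measurement density. The theory therefore reaches models whose transitions can only be simulated.

Some restrictions remain. The parameter space is compact, so improper priors need a separate argument for the tails. The rate $c$ depends on the law of the data and is not explicit. In Section 4.1 the intercept is fixed. If it is free and $\sum_i\alpha_i\le1/2$, the likelihood is infinite when the intercept equals $Y_1$, and Theorem 1(ii) cannot hold as stated. Finally, Theorem 3 does not separate two models with the same limiting predictive distribution.

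# Supplement

## S1 The main estimate

Assume (a) to (e). Write $n=t-s$ and
$$\Gamma_{s,t}=\sum_{s<i\le t}\Gamma_i,\qquad \Lambda_{s,t}=\|L_{s,t}1\|,\qquad u_{s,t}=\inf_{\bar D}L_{s,t}1_D.$$
The array $\Lambda$ is submultiplicative, $u$ is supermultiplicative, and for $s<t$
$$e^{-\Gamma_{s,t}}\le u_{s,t}\le\Lambda_{s,t}\le e^{\Gamma_{s,t}}.$$
By Kingman's theorem, $n^{-1}\log\Lambda^\theta_{0,n}$ converges a.s. to a finite constant. We call it $\ell(\theta)$ and identify it in Section S2.

By (b), $L^\theta_{s,t}f(x)$ is continuous in $(\theta,x)$ for bounded continuous $f$. It is lower semicontinuous when $f$ is the indicator of an open set. Neighborhoods in $\mathbb T$ are taken closed. The space $\mathbb X^2$ carries the maximum metric, and $L^{\otimes2}=L\otimes L$.

We say that a statement holds *on typical intervals* if it holds whenever $n$ is large enough and finitely many averages $n^{-1}\sum_{j=s}^t\zeta_j$ lie within a fixed positive distance of $\mathbb E_\star\zeta_0$. Each $\zeta_j$ must be a fixed function of $Y_{j-k:j+k}$, for some $k$, bounded by a multiple of $\sum_{|i-j|\le k}\Gamma_i$. By Birkhoff's theorem, a.s. all sufficiently long intervals containing a given time are typical.

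**Proposition S1.** *The function $\ell$ is continuous. There is $c>0$ such that, for each $\varepsilon>0$, the following bounds hold on typical intervals, for all $\theta$ and all antisymmetric $F:\mathbb X^2\to\mathbb R$:*
$$e^{n(\ell(\theta)-\varepsilon)}\le u_{s,t}\le\Lambda_{s,t}\le e^{n(\ell(\theta)+\varepsilon)},\tag{S1}$$
$$\|L_{s,t}^{\otimes2}F\|\le e^{-cn}\,u_{s,t}^2\,\|F\|_{BL}.\tag{S2}$$

*Proof.* Fix $\theta_0$, write $\ell=\ell(\theta_0)$, and choose $\gamma>0$ with $\rho e^{2\gamma}<1$. Put $\Lambda'_{j,i}=\Lambda_{j,i-1}e^{\Gamma_i}$, so that $\Lambda'_{j,i}\ge\Lambda_{j,i}$.

**Step 1: regular times.** We first prove the following claim.

*For each $\varepsilon>0$ there are $\delta>0$, $R\ge1$ and a neighborhood $U$ of $\theta_0$ such that, on typical intervals and for all $\theta\in U$, the following holds. If positive numbers $a_s,\dots,a_t$ satisfy*
$$a_j\le\Lambda_{j,i}\,a_i\quad(j<i),\qquad a_s\ge e^{n(\ell-\delta)}a_t,\tag{S3}$$
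*then all but at most $\varepsilon n$ indices $j$ are regular, in the sense that*
$$\Lambda'_{j,i}\,a_i\le R\,e^{\gamma(i-j)}a_j\qquad\text{for all }j<i\le t.\tag{S4}$$

Take $\delta=\varepsilon\gamma/5$. Let $\tau\ge0$ be the first time at which the shifted event in (d) occurs. For $k\ge\tau+r$, the function $L^\theta_{\tau,k}1$ vanishes at infinity uniformly in $\theta$, so $\Lambda^\theta_{\tau,k}$ is continuous in $\theta$. Hence
$$\limsup_{\theta\to\theta_0}\Lambda^\theta_{0,k}\le e^{\Gamma_{0,\tau}}\Lambda^{\theta_0}_{\tau,k}=e^{k\ell+o(k)}\quad\text{a.s.}$$
The variables $\Gamma_{0,k}/k$ are uniformly integrable. We can therefore choose $k$, and then $U$, so that
$$\xi_j=\Big(k^{-1}\log\sup_{\theta\in U}\Lambda^\theta_{j,j+k}-\ell\Big)^+$$
has mean less than $\delta$.

Let $B_j=\sum_{|i-j|\le k}(\Gamma_i+|\ell|)$. Cut $(j,i-1]$ into blocks of length $k$ and two shorter ends, and average over the $k$ possible offsets. This gives, for $\theta\in U$,
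$$\log\Lambda'_{j,i}\le(i-j)\ell+\sum_{l=j}^{i-1}\xi_l+B_j+B_i.\tag{S5}$$
Choose $A>0$ with $\mathbb E_\star(B_0-A)^+<\delta$. On typical intervals, each of $\sum_{j=s}^t\xi_j$, $\sum_{j=s}^t(B_j-A)^+$ and $4A$ is at most $\delta n$. In particular,
$$\Lambda_{s,t}\le e^{n(\ell+3\delta)}.\tag{S6}$$

Set $R=e^{4A}$. Take the first irregular index $j_1$ and an index $i_1$ violating (S4). Next take the first irregular $j_2\ge i_1$, and continue. This yields $N$ disjoint intervals $[j_l,i_l)$, of total length $M$, which cover the irregular indices.

These intervals and the gaps between them partition $[s,t)$, using at most $2N+2$ endpoints. On each piece, $\log(a_j/a_i)\le\log\Lambda'_{j,i}$. On the $N$ selected pieces, this bound improves by $4A+\gamma(i-j)$. Summing and applying (S5),
$$n(\ell-\delta)\le n\ell+\delta n+2\{(2N+2)A+\delta n\}-4AN-\gamma M.$$
Thus $\gamma M\le5\delta n$, which proves the claim.

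**Step 2: consequences of regularity.** Let $2q$ be the probability in (d). Fix $\varepsilon>0$, take $\delta,R,U$ from Step 1, and put $R_1=Re^{\gamma r}$. Choose a compact set $K\supset\bar D$ such that the event
$$E_j=\left\{L^\theta_{j,j+r}1\le e^{-\Gamma_{j,j+r}}/(2R_1^2)\text{ outside }K,\text{ for all }\theta\right\}$$
has probability at least $q$. On $E_j$ we have $L_{j,j+r}1\le\Lambda_{j,j+r}/(2R_1^2)$ outside $K$. We apply Step 1 to two kinds of sequences. Both satisfy the first part of (S3).

*Forward sequences.* For a probability $\mu$, let $\mu_j=\mu L_{s,j}$ and $a_j=1/\mu_j(\mathbb X)$. If $j\le t-r$ is regular and $E_j$ occurs, then
$$\frac{\Lambda_{j,j+r}\,\mu_j(\mathbb X)}{R_1}\le\mu_{j+r}(\mathbb X)\le\Lambda_{j,j+r}\Big\{\mu_j(K)+\frac{\mu_j(\mathbb X)}{2R_1^2}\Big\},$$
and therefore
$$\mu_j(K)\ge\mu_j(\mathbb X)/(2R_1).\tag{S7}$$

*Backward sequences.* For $F$ on $\mathbb X^2$ with $\|F\|_{BL}\le1$, let $F_j=L^{\otimes2}_{j,t}F$. Put $a_j=\|F_j\|^{1/2}$ for $j<t$, and $a_t=1$. Define the oscillation
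$$\omega_hF(z)=\sup_{d(z,z')<h}|F(z')-F(z)|,$$
which is lower semicontinuous when $F$ is continuous.

If $d(z,z')<h$, couple the two coordinates independently as in (a). Contraction fails with probability at most $2C_0h$. The function $g(Y_i|\cdot)^{\otimes2}$ is bounded by $e^{2\Gamma_i}$ and has Lipschitz constant at most $2e^{2\Gamma_i}$. Hence
$$\omega_hF_{i-1}\le L_i^{\otimes2}(\omega_{\rho h}F_i)+(2+4C_0)\,e^{2\Gamma_i}\,h\,\|F_i\|.$$
Iterating up to time $t$ gives
$$\operatorname{Lip}F_j\le(3+4C_0)\sum_{i=j+1}^t\rho^{\,i-j-1}(\Lambda'_{j,i}a_i)^2.$$
At a regular $j<t$, (S4) and $\rho e^{2\gamma}<1$ yield $\operatorname{Lip}F_j\le R_2\|F_j\|$, for a constant $R_2$. If moreover $j\le t-r$ and $E_j$ occurs, then outside $K^2$
$$|F_j|\le(\Lambda_{j,j+r}\,a_{j+r})^2/(2R_1^2)\le\|F_j\|/2.$$
So $|F_j|$ attains its maximum in $K^2$. Fix a finite cover $\mathcal O$ of $K$ by open balls of radius $1/(4R_2)$. For such $j$, there are $O,O'\in\mathcal O$ with
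$$|F_j|\ge\|F_j\|/2\ \text{ and }F_j\text{ of constant sign on }O\times O'.\tag{S8}$$

*Connecting windows.* By ergodicity, $\mathbb P_\star(E_0\cap E_m)>q^2/2$ for infinitely many $m$. Choose such an $m$ large enough that (c) applies at $\theta_0$ to $K$ and to every set in $\mathcal O\cup\{D\}$. Let $W_j$ be the event that $E_j$ and $E_{j+m}$ occur and that
$$L^\theta_{j,j+m}1_O\ge\kappa\,e^{\Gamma_{j,j+m}}\ \text{ on }K,\quad\text{for all }\theta\in U\text{ and }O\in\mathcal O\cup\{D\}.\tag{S9}$$
By positivity of $g$ and lower semicontinuity, we can choose $\kappa\in(0,1)$ and shrink $U$ so that $\mathbb P_\star(W_0)>q^2/2$. The right side of (S9) is at least $\kappa\Lambda_{j,j+m}$. Note that $q$ does not depend on $\varepsilon$.

**Step 3: cancellation.** Use Step 2 with $\varepsilon=q^2/8$. Let $F$ be antisymmetric with $\|F\|_{BL}\le1$, and suppose that
$$|F_s(x,x')|\ge2e^{2n(\ell-\delta)}\tag{S10}$$
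at some pair $(x,x')$. Take $\mu=(\delta_x+\delta_{x'})/2$ and put $I_j=\mu_j^{\otimes2}|F_j|$. This sequence is nondecreasing, with
$$I_s=|F_s(x,x')|/2,\qquad I_t\le\mu_t(\mathbb X)^2\le\Lambda_{s,t}^2.$$
Consequently, the forward and backward sequences both satisfy (S3).

On typical intervals, $W_j$ occurs for at least $q^2n/2$ indices $j\in[s,t-m-r]$. For at least $q^2n/4$ of them, $j$ is regular for the forward sequence and $j+m$ is regular for the backward one. We can select at least $q^2n/(4m)$ of these, spaced at least $m$ apart.

Consider a selected $j$. The function $F_{j+m}$ is antisymmetric, so in (S8) it has opposite signs on $O\times O'$ and $O'\times O$. By (S9), on $K^2$,
$$L^{\otimes2}_{j,j+m}|F_{j+m}|-|F_j|=2\min\big(L^{\otimes2}_{j,j+m}F_{j+m}^+,\ L^{\otimes2}_{j,j+m}F_{j+m}^-\big)\ge\kappa^2\Lambda_{j,j+m}^2\|F_{j+m}\|.$$
The left side is nonnegative everywhere. Integrating against $\mu_j^{\otimes2}$ and using (S7),
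$$I_{j+m}-I_j\ge\frac{\kappa^2}{4R_1^2}\,\mu_j(\mathbb X)^2\Lambda_{j,j+m}^2\|F_{j+m}\|\ge\frac{\kappa^2}{4R_1^2}\,I_{j+m}.$$
Multiplying over the selected windows gives $I_s\le e^{-c_0n}\Lambda_{s,t}^2$, for a constant $c_0>0$.

Apply (S6) again with a smaller tolerance, shrinking $U$, to obtain $\Lambda_{s,t}\le e^{n(\ell+c_0/4)}$. Then (S10) implies $|F_s(x,x')|\le2e^{n(2\ell-c_0/2)}$. Whether or not (S10) holds, we conclude that, for some $c_1>0$, on typical intervals and for all $\theta\in U$,
$$\|F_s\|\le e^{n(2\ell-c_1)}.\tag{S11}$$

**Step 4: the lower bound.** Work first at $\theta_0$ on $[0,n]$. Use Step 2 with an arbitrarily small $\varepsilon$, and put $\varepsilon'=4\varepsilon/q^2$. Almost surely, for large $n$, each of $[1,\varepsilon'n]$ and $[(1-\varepsilon')n,\,n-m-r]$ contains more than $\varepsilon n$ indices at which $W_j$ occurs.

The backward sequence for $F=1$ is $a_j=\Lambda_{j,n}$, and it eventually satisfies (S3). Choose $1\le j\le\varepsilon'n$ such that $W_j$ occurs and $j+m$ is regular. By (S8), $L_{j+m,n}1\ge\Lambda_{j+m,n}/2$ on some $O\in\mathcal O$. By (S9), $L_{j,n}1\ge\kappa\Lambda_{j,n}/2$ on $K$. Therefore
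$$\inf_{\bar D}L_{0,n}1\ge\tfrac\kappa2\,u_{0,j}\Lambda_{j,n}\ge\tfrac\kappa2\,e^{-2\Gamma_{0,j}}\Lambda_{0,n}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $n^{-1}\log\inf_{\bar D}L_{0,n}1\to\ell$ a.s.

Hence, for each $\varepsilon$ and all large $n$, every forward sequence started from a point of $\bar D$ satisfies (S3). For each such sequence, choose a regular $j\in[(1-\varepsilon')n,\,n-m-r]$ at which $W_j$ occurs. By (S7) and (S9), $\mu_{j+m}(D)\ge\kappa\mu_{j+m}(\mathbb X)/(2R_1)$. It follows that
$$\mu_n(D)\ge\frac{\kappa}{2R_1}\,e^{-2\Gamma_{j+m,n}}\mu_n(\mathbb X).$$
Thus $n^{-1}\log u^{\theta_0}_{0,n}\to\ell$ a.s., and in $L^1$ by uniform integrability.

The map $\theta\mapsto u^\theta_{0,k}$ is lower semicontinuous. Choosing $k$ large and then $U$ small makes the mean of $(\ell-k^{-1}\log\inf_{\theta\in U}u^\theta_{0,k})^+$ arbitrarily small. The blocking argument for (S5) and (S6), with the inequalities reversed, now applies. For each $\varepsilon>0$, it gives $u^\theta_{s,t}\ge e^{n(\ell-\varepsilon)}$ on typical intervals, for all $\theta$ in a neighborhood of $\theta_0$.

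**Step 5: conclusion.** By (S6) and Step 4, for each $\varepsilon$ there is a neighborhood of $\theta_0$ on which
$$e^{n(\ell(\theta_0)-\varepsilon)}\le u_{s,t}\le\Lambda_{s,t}\le e^{n(\ell(\theta_0)+\varepsilon)}$$
on typical intervals. Letting $n\to\infty$ gives $|\ell(\theta)-\ell(\theta_0)|\le\varepsilon$ there, so $\ell$ is continuous. Taking $\varepsilon=c_1/4$ and using (S11) gives (S2) near $\theta_0$. Finite covers of $\mathbb T$ complete the proof. ∎

## S2 Proofs of Theorems 1 to 3

**Proof of Theorem 1.** For $F=f\otimes1-1\otimes f$, we have $\|F\|_{BL}\le2\|f\|_{BL}$ and
$$\eta^\mu_{s,t}f-\eta^{\mu'}_{s,t}f=\frac{(\mu\otimes\mu')L^{\otimes2}_{s,t}F}{\mu L_{s,t}1\;\mu'L_{s,t}1}.$$
Since $\mu L_{s,t}1\ge\mu(D)u_{s,t}$, (S2) gives, on typical intervals,
$$\|\eta^\mu_{s,t}-\eta^{\mu'}_{s,t}\|_{BL}\le\frac{2e^{-cn}}{\mu(D)\mu'(D)}.\tag{S12}$$

Fix a probability $\nu$ with $\nu(D)=1$. Then $\eta^\nu_{s-1,t}=\eta^{\nu'}_{s,t}$, where $\nu'\propto\nu L_s$ satisfies $\nu'(D)\ge e^{-2\Gamma_s}$. On typical intervals, $\Gamma_s$ and $\Gamma_t$ are below any prescribed positive multiple of $n$, since they are at most $A+\sum_{j=s}^t(\Gamma_j-A)^+$ for every $A$. Thus
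$$\sup_\theta\|\eta^\nu_{s-1,t}-\eta^\nu_{s,t}\|_{BL}\le2e^{-cn/2}.$$
Sum over $s$, compare $\nu$ with $\mu_\theta$ by (S12), and decrease $c$. This proves (i).

The uniform convergence in (ii) follows from (S1) and
$$\mu_\theta(D)u_{0,T}\le p_\theta(Y_{1:T})\le\Lambda_{0,T}.$$
It implies $p_{\theta,t}(Y_t)=e^{o(t)}$. By (i), $|p_{\theta,t}(Y_t)-\bar p_{\theta,t}(Y_t)|\le e^{\Gamma_t-c(t-1)}$ eventually. The logarithms of these two quantities therefore differ by $o(1)$. As $\log\bar p_{\theta,1}(Y_1)\le\Gamma_1$, Birkhoff's theorem identifies $\ell(\theta)$ with $\mathbb E_\star\log\bar p_{\theta,1}(Y_1)$.

For (iii), choose $\varepsilon>0$ with $\ell\le\max\ell-2\varepsilon$ outside $U$. The open set $\{\ell>\max\ell-\varepsilon\}$ has positive prior mass. By (ii), $\Pi_T(U^c)\le e^{-\varepsilon T+o(T)}$. ∎

**Proof of Theorem 2.** We use two classical results for stationary sequences whose strong mixing coefficients decay faster than every power.

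- Centered variables with all moments have partial sums with $E|S_n|^q=O(n^{q/2})$, for each $q>2$ (Yokoyama, 1980).
- The central limit theorem holds for a centered functional in $L^3$ whose $L^3$ approximation errors by functions of $Y_{-n:n}$ are summable (Ibragimov and Linnik, 1971, Theorem 18.6.2).

By (f), the first result and Markov's inequality, an interval of length $n$ fails to be typical with probability $O(n^{-q})$, for every $q$.

Let $l_{t,n}(\theta)$ be the log predictive density of $Y_t$ when the model is started with $X_{t-n+1}\sim\mu_\theta$. Put $\Delta_n=l_{0,n+1}-l_{0,n}$. Suppose that $[-n,0]$ and $[-n,-1]$ are typical. By (S12), the two predictive densities differ by at most a multiple of $e^{\Gamma_0+2\Gamma_{-n}-cn}$. By (S1),
$$e^{l_{0,n}}\ge\mu_\theta(D)\,u_{-n,0}/\Lambda_{-n,-1}\ge e^{-cn/4}.$$
So $\|\Delta_n\|_{C^0}$ is exponentially small on this event. On its complement, use (g) and Hölder's inequality. It follows that $\mathbb E_\star\|\Delta_n\|_{C^0}^3$ decays faster than every power.

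On a ball, $\|\Delta\|_{C^2}\le C\|\Delta\|_{C^0}^{1/2}\|\Delta\|_{C^4}^{1/2}$. By (g) and the Cauchy–Schwarz inequality, $\mathbb E_\star\|\Delta_n\|_{C^2}^3$ also decays faster than every power. Hence $l_{t,n}$ converges at such a rate, in $L^3(\mathbb P_\star;C^2(\mathbb B))$, to $l_t(\theta)=\log\bar p_{\theta,t}(Y_t)$. Consequently,
$$\log p_\theta(Y_{1:T})=\sum_{t\le T}l_{t,t}(\theta)=\sum_{t\le T}l_t(\theta)+O(1)\quad\text{in }C^2(\mathbb B),\text{ a.s.}$$
The ergodic theorem in this separable Banach space gives $T^{-1}\log p_\theta(Y_{1:T})\to\ell(\theta)$ in $C^2(\mathbb B)$.

By Theorem 1, $\hat\theta_T\to\theta^\star$, and we may restrict the posterior to a small ball around $\theta^\star$. There the Hessian of the log-likelihood is eventually at most $-TJ/2$. By Taylor's formula, the likelihood ratio of $\hat\theta_T+h/\sqrt T$ to $\hat\theta_T$ converges to $e^{-h^\top Jh/2}$ and is bounded by $e^{-h^\top Jh/4}$. Dominated convergence gives the limit in total variation.

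Finally, $\mathbb E_\star\nabla l_0(\theta^\star)=\nabla\ell(\theta^\star)=0$. The second classical result gives $T^{-1/2}\sum_{t\le T}\nabla l_t(\theta^\star)\to\mathcal N(0,\Sigma)$ in law. Expanding the likelihood equation around $\theta^\star$ completes the proof. ∎

**Proof of Theorem 3.** For a density $p$ at time $t$, write $\mathbf p=(p,p',p'')(Y_t)$, with the maximum norm. Let $\Phi(\mathbf p)$ be its score. Condition (h) allows differentiation under the integrals over $x$ and $\theta$. It also makes
$$N_t=\max_{j\le2}\sup_\theta\|\partial_y^jg_\theta(Y_t|\cdot)\|_{BL}$$
finite. The map $\theta\mapsto\bar{\mathbf p}_{\theta,t}$ is continuous, being the uniform limit of the continuous maps built from $\eta^{\theta,\nu}_{s,t-1}$.

Let $U_k$ be the $1/k$-neighborhood of $\mathbb T^\star$. Parts (i) and (iii) of Theorem 1 give, for all large $t$,
$$|\mathbf p_t-\bar{\mathbf p}_t|\le N_t/k+\sup_{\theta\in U_k}|\bar{\mathbf p}_{\theta,t}-\bar{\mathbf p}_t|=:\varepsilon_{t,k}.$$
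Let $\zeta_{t,k}\in[0,\infty]$ be the supremum of $|\Phi(\mathbf p)-\Phi(\bar{\mathbf p}_t)|$ over triples $\mathbf p$ with positive first coordinate within distance $\varepsilon_{t,k}$ of $\bar{\mathbf p}_t$. It is stationary in $t$. By (l), and because $\bar p_t(Y_t)>0$, it decreases to zero as $k\to\infty$.

By Bayes' formula, $p_t'/p_t$ and $p_t''/p_t$ at $Y_t$ are the $\Pi_t$-averages of the corresponding ratios for $p_{\theta,t}$. So (k) gives $|\Phi(\mathbf p_t)|\le2\Psi_t$ for large $t$. Then $|\Phi(\bar{\mathbf p}_t)|\le2\Psi_t+\zeta_{t,k}$ for large $t$, hence a.s. for every $t$ by stationarity. Letting $k\to\infty$ gives $|\Phi(\bar{\mathbf p}_t)|\le2\Psi_t$. Therefore
$$\limsup_T\frac1T\sum_{t\le T}|\Phi(\mathbf p_t)-\Phi(\bar{\mathbf p}_t)|\le\mathbb E_\star\min(4\Psi_1,\zeta_{1,k}).$$
The right side tends to zero as $k\to\infty$. Birkhoff's theorem for $\Phi(\bar{\mathbf p}_t)$ concludes the proof. ∎

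## S3 Proof of Theorem 4

Constants $C$ do not depend on $\theta$ or on the data. We use the following consequence of Markov's inequality: if $S\ge0$, $A\ge1$ and $Ee^S\le e^A$, then $ES^q\le C_qA^q$.

**(i)** Put $b_i=(e^{\lambda_i}-1)/\lambda_i$. Take as state $x=(w_i,z_i)_{i\le k}$, where $z_i=Z_i(t)$ and $w_i=b_i^{-1}\int_{t-1}^tZ_i$. Then $V_t=\sum_ib_iw_i$, and the state lies in
$$\mathbb X=\{x:\ 0\le w_i\le z_i\text{ for all }i,\ w\ne0\},$$
which we equip with the maximum metric. The transition is
$$(w_i',z_i')=e^{-\lambda_i}(z_i,z_i)+\iota_i,$$
with innovations $\iota_i$ independent of the state. So (a) holds with $C_0=0$ and $\rho=\max_{\theta,i}e^{-\lambda_i}$. Condition (b) is immediate.

A single jump of size $e$ at time $t-u$ produces the innovation
$$e\cdot\exp(-\lambda_iu)\left(\frac{\exp(\lambda_iu)-1}{\exp(\lambda_i)-1},\ 1\right).$$
Thus $\iota_i$ has full support in $\{0\le w\le z\}$. A long period without jumps, followed by a suitable innovation, gives (c).

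The measurement density is
$$g(y|v)=(2\pi v)^{-1/2}\exp\{\beta y-y^2/(2v)-\beta^2v/2\}.$$
For $y\ne0$, it tends to zero as $v\to0$ or $v\to\infty$, uniformly in $\beta$. Also $g+|\partial_vg|\le Ce^{C|y|}(1+|y|^{-3})$. Since $V_{t+1}\ge\sum_ie^{-\lambda_i}b_iz_i$, condition (d) holds with $r=2$.

Let $D=\{w_i>1/2,\ z_i<2/(1-\rho)\text{ for all }i\}$. From any state with all $z_i\le2/(1-\rho)$, innovations with both coordinates in $(1/2,2)$ lead into $D$. Their probability is bounded below, and so is $\mu_\theta(D)$. Hence $\Gamma_t\le C(1+Y_t^2+\log^-|Y_t|)$, and (e) holds.

**(ii)** Condition (h) holds with $\mathbb Y_0=\mathbb R\setminus\{0\}$, because the derivatives of $g$ equal $g$ times polynomials in $(y,1/v,\beta)$.

To verify (k), put $U_t=\sum_ie^{-\lambda_i}b_iZ_i(t)$. Then
$$V_t=U_{t-1}+\zeta_t,\qquad U_t\le\rho U_{t-1}+\xi_t,\qquad U_t\ge V_t/C,$$
where $\zeta_t,\xi_t\ge0$ depend only on the jumps in $(t-1,t]$. Choose $\kappa>0$ such that $Ee^{\kappa\xi_t}$ and $Ee^{\kappa U_0}$ are bounded in $\theta$. Let $E_t$ denote expectation over the latent path given $\theta$ and $Y_{1:t}$. Set
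$$m_t=\log E_te^{\kappa U_t},\qquad G_t=1+|Y_t|+\log^-|Y_t|.$$

We pass from $E_{t-1}$ to $E_t$ in two stages. First reweight by $e^{-\beta^2U_{t-1}/2}$, obtaining an expectation $\tilde E$. This weight is nonincreasing in $U_{t-1}$, so $\tilde Ee^{\kappa U_{t-1}}\le e^{m_{t-1}}$. Then reweight by
$$\varphi=V_t^{-1/2}\exp\{-Y_t^2/(2V_t)-\beta^2\zeta_t/2\}\le1/|Y_t|.$$
Consider the event
$$\{\kappa U_{t-1}\le1+m_{t-1},\quad 1+|Y_t|\le\zeta_t\le2+|Y_t|\}.$$
Under both $E_{t-1}$ and $\tilde E$ it has probability at least $e^{-CG_t}$. To see this, use Markov's inequality for the first constraint and one exponential jump in the first half of the period for the second. Restricting to this event gives
$$\tilde E\varphi\ge e^{-CG_t}(1+m_{t-1})^{-1/2},\qquad p_{\theta,t}(Y_t)\ge e^{-C(G_t+m_{t-1})}.$$
By Jensen's inequality, $\tilde Ee^{\kappa U_t}\le Ce^{\rho m_{t-1}}$. With $\rho'=(1+\rho)/2$, we obtain
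$$m_t\le\rho m_{t-1}+\tfrac12\log(1+m_{t-1})+CG_t\le\rho'm_{t-1}+C'G_t.$$
Let $S_t=\sum_{j\ge0}(\rho')^jG_{t-j}$. It follows that $m_t\le CS_t$ and $p_{\theta,t}(Y_t)\ge e^{-CS_t}$.

Since $g(Y_t|v)e^{Y_t^2/(4v)}\le e^{CG_t}$ for all $v$, Bayes' formula over five steps gives, for $t\ge5$,
$$E_t\exp\Big(\sum_{j=0}^4\frac{Y_{t-j}^2}{4V_{t-j}}\Big)\le e^{CS_t}.$$
Put $M_t=\max_{0\le j\le4}|Y_{t-j}|$. As $V_t\ge V_{t-j}/C$ for $j\le4$, we get $E_t(M_t^2/V_t)^2\le CS_t^2$.

The two ratios in (k) are the $E_t$-expectations of $\beta-Y_t/V_t$ and of $(\beta-Y_t/V_t)^2-1/V_t$. We may therefore take
$$\Psi_t=C(1+S_t^2/M_t^2).$$
The assumptions give $\mathbb E_\star S_t^4<\infty$. They also give $\mathbb P_\star(M_t\le\varepsilon)=O(\varepsilon^5)$, so $\mathbb E_\star M_t^{-4}<\infty$. By the Cauchy–Schwarz inequality, $\Psi_t$ is integrable.

**(iii)** The moments of $\Gamma_1$ follow from the bound in (i). Write $p_\theta(Y_{1:n})=\int e^{\mathcal W_\theta}$, where $\mathcal W_\theta$ is the complete-data log-likelihood. The integral runs over initial values, jump times and jump sizes, against a measure free of $\theta$. Put
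$$A_n=\sum_{t\le n}(1+Y_t^2+\log^-|Y_t|),$$
$$S=\sum_i\{Z_i(0)+|\log Z_i(0)|\}+\sum_{\text{jumps}}(1+\text{size})+\sum_{t\le n}Y_t^2/V_t.$$
Each $V_t$ is a mixture of terms $e^{-\lambda_iu}$, $0\le u\le n$, with nonnegative weights free of $\theta$. Hence $|\partial_\theta^jV_t|\le n^jV_t$ and $V_t\le S$. It follows that
$$|\partial_\theta^j\mathcal W_\theta|\le Cn^{j+1}(S+A_n),\qquad 1\le j\le4.$$

For a small fixed $\kappa>0$, the Gamma, Poisson and exponential moment formulas give $\int e^{\mathcal W_\theta+\kappa S}\le e^{CA_n}$. For fixed $n$, the variable $S$ changes by at most a factor two under small changes of $\theta$, so this bound justifies differentiation under the integral.

Also $p_\theta(Y_{1:n})\ge\mu_\theta(D)u_{0,n}\ge e^{-CA_n}$. Thus $E_ne^{\kappa S}\le e^{CA_n}$ and $E_nS^q\le C_qA_n^q$. The derivatives of $\log p_\theta(Y_{1:n})$ are polynomials in $E_n$-expectations of products of derivatives of $\mathcal W_\theta$. Its $C^4$ norm is therefore at most $Cn^CA_n^4$, which proves (g). ∎

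## S4 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\mathbb X=\mathbb R/\mathbb Z$, let $\nu$ be uniform, and set $Q(x,\cdot)=\frac34\nu+\frac14\delta_{2x}$. Running two chains with the same randomness gives $E\,d(X,X')\le\frac12d(x,x')$.

Choose a smooth $w:\mathbb X\to(0,1]$ with
$$w(0)=1,\qquad \nu(w)\le0.01,\qquad w(x)+w(x+1/2)\le1.01.$$
Let $g(y|x)$ equal $w(x)/2$ on $[0,1]$ and $1-w(x)/2$ on $(1,2]$. The data are uniform on $[0,1]$.

The parameter space is a circle together with an isolated point $\theta_1$. For $\theta$ on the circle, $X_1=\theta$. At $\theta_1$, take $X_1\sim\nu$ and replace $w$ by the constant $1/5$. The prior gives mass one half to $\theta_1$ and is otherwise uniform. Conditions (b) to (e) hold with $D=\mathbb X$.

At $\theta_0=0$ the chain may stay at zero, so $2^Tp_{\theta_0}(Y_{1:T})\ge4^{-T}$. On the other hand, $2^Tp_{\theta_1}(Y_{1:T})=5^{-T}$. Acting on measures, $2L_t$ multiplies the supremum of a density by at most
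$$\tfrac34(0.01)+\tfrac18(1.01)<0.14.$$
The likelihood averaged over the circle is thus at most $2^{-T}(0.14)^T$. Hence $\Pi_T(\{\theta_1\})\to1$. ∎

**Proof of Proposition 2.** The drift is nonincreasing. Under reflection coupling, the gap between two solutions is bounded above by $|x-x'|+2\sigma W$ until they meet. They fail to meet by time one with probability at most $|x-x'|/(\sigma\sqrt{2\pi})$, which gives (a). Solutions depend continuously on $(\theta,x)$ and their laws have full support, which gives (b) and (c).

The probability of a positive count vanishes as $x\to\pm\infty$, uniformly in $\theta$. So (d) holds with $r=1$. The negative binomial probability of a count $y$ has $x$-derivative at most $y+1/\tau$ in absolute value, and it is at least $e^{-C(1+y)}$ for $|x|\le1$. Thus (e) holds with $D=(-1,1)$. ∎
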